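# Fair Representation without Constraint Violation: Beating 1/2 and the Exact Oracle Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular Maximization with Fair Representation (SMFR) asks for a set that is good for a utility function and for $d$ representativeness functions at once, under a matroid or knapsack constraint. Known algorithms with guarantees for general instances either violate the constraint or run in time $n^{\Omega(d)}$. We study what is possible when the constraint must hold exactly and the exponent of $n$ may not depend on $d$.

We give an algorithm with running time $h(d,\varepsilon)\cdot\mathrm{poly}(n)$ that approximates the whole Pareto frontier by feasible sets. It achieves the optimal ratio $1-1/e-\varepsilon$ for utility and the ratio $5/9-\varepsilon$ for every group.

We also characterize the best common ratio in the value-oracle model, with $d$ and the solution size as parameters. It equals a constant $\rho^*$ defined by order-invariant submodular functions. Every smaller ratio is attainable with near-linearly many queries, and no larger ratio is attainable with a polynomial of fixed degree. We prove $5/9\le\rho^*<0.6274$, so the threshold is neither $1/2$ nor $1-1/e$.

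## 1 Introduction

A set of seed users, recommended items or summary sentences often has to serve several groups while remaining useful overall. When these goals have diminishing returns, one feasible set must be good for many submodular functions.

Formally, let $V$ be a ground set of $n$ items. Let $f=g_0,g_1,\dots,g_d$ be normalized monotone submodular functions given by value oracles, and write $g(A\mid S)=g(S\cup A)-g(S)$. A set is *feasible* if it is independent in a given matroid or, in the knapsack case, if its total cost $c(S)$ is within the budget. Let $r$ be the largest size of a feasible set. A feasible set $S$ is *$(\alpha,\beta)$-approximate* if $f(S)\ge\alpha\,\mathtt{OPT}_f$ and $g_i(S)\ge\beta\,\mathtt{OPT}_{g_i}$ for all $i\in[d]$.

The paper that introduced SMFR (Anonymous) approximates all optimal trade-offs $(\alpha,\beta)$, but its guarantee allows the budget or rank to be exceeded by a factor $O(\log(d/\varepsilon))$. Chekuri et al. (2010) respect a matroid constraint and obtain $1-1/e-\varepsilon$, but their exponent of $n$ grows with $d$. For unrestricted $d$, every positive constant ratio is NP-hard (Krause et al., 2008). This leaves the following question.

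> How well can feasible sets approximate the frontier if the exponent of $n$ is independent of the number of groups?

There are two natural guesses. A greedy algorithm that imitates the marginal values of the optimal items suggests $1/2$. The continuous relaxation suggests $1-1/e$. Both are wrong.

**Our Contributions.**

- *A feasible frontier beyond $1/2$* (Theorem 2 and Corollary 1). In time $h(d,\varepsilon)\cdot\mathrm{poly}(n)$, for any rank or budget, we compute a family of feasible sets. Every achievable pair $(\alpha,\beta)$ is matched by a $\big((1-1/e)\alpha-\varepsilon,\ \tfrac59\beta-\varepsilon\big)$-approximate member. The factor $1-1/e$ is optimal even without groups (Nemhauser & Wolsey, 1978).
- *The exact oracle threshold* (Theorems 1 and 3). There is a constant $\rho^*$ such that every common ratio below $\rho^*$ is attainable with $h(d,r)\,n\log n$ value queries. No ratio above $\rho^*$ is attainable with $h(d,r)\,n^{O(1)}$ queries, for any function $h$. Both statements are unconditional.
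- *Its location* (Corollary 2). We have $5/9\le\rho^*<0.6274<1-1/e$.

The functions $h$ come from Ramsey's theorem and are far too large for practical use. We do not determine the numerical value of $\rho^*$. The algorithm that approaches $\rho^*$ is efficient only in its number of value queries.

**Paper Organization.** Section 2 discusses earlier work. Section 3 defines $\rho^*$ and states the lower bound. Section 4 presents the algorithms, and Section 5 lists open problems. The proofs are in Appendix A.

## 2 Related Work

**Monotone Submodular Maximization.** For one objective over a matroid, greedy gives $1/2$ (Fisher et al., 1978) and continuous greedy gives $1-1/e$ (Călinescu et al., 2011). Greedy in random order beats $1/2$ in expectation (Buchbinder et al., 2019), but this does not yield one set that is good for many objectives. Order-dependent instances with threshold $1/2$ appear in one-way communication (Feldman et al., 2020).

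Algorithms parameterized by solution size were given by Nematollahi et al. (2025) and Inamdar (2026). Our way of preserving independence is a simple form of the flat-avoiding candidate sets in the latter paper.

**Multi-objective Submodular Maximization.** Krause et al. (2008), Anari et al. (2019) and the SMFR paper relax the constraint. Udwani (2018) and Spaeh & Miyauchi (2025) approach $1-1/e$ under a cardinality bound much larger than $d$. The closest earlier result is that of Chekuri et al. (2010). We use their multi-objective continuous greedy and their rounding for items of small value. Our new step replaces their enumeration of the items of large value.

**Techniques.** Obtaining order invariance from Ramsey's theorem is classical (for example, Yao, 1981). Our query algorithm eliminates candidates by sampling, in the spirit of Clarkson (1995). In the lower bound, slow interpolation between two functions followed by a concave correction comes from the symmetry-gap method (Vondrák, 2013).

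## 3 Hardness of SMFR

We work with the *target form* of SMFR. We are given targets $\tau_i>0$ and the promise that some feasible set $O$ meets all of them. After replacing $g_i$ by $\min\{1,g_i/\tau_i\}$, we have
$$0\le g_i\le 1\quad\text{and}\quad g_i(O)=1\qquad(i=0,\dots,d).$$
A feasible set is *$\rho$-good* if every $g_i$ is at least $\rho$ on it.

For $(u,t)\in[k]\times\mathbb Z$, call $u$ the *part* and $t$ the *time*. A finite set of such pairs is *tie-free* if its times are distinct. Its *word* then lists the parts of its elements in order of time.

**Definition 1.** A *$k$-template* is a normalized monotone submodular function $\varphi$ from the finite subsets of $[k]\times\mathbb Z$ to $[0,1]$ such that:

1. $\varphi([k]\times\{0\})=1$;
2. the value of a tie-free set depends only on its word.

Let $\operatorname{val}(\varphi)$ be the value of the word $12\cdots k$. Define $\rho^*=\inf\operatorname{val}(\varphi)$, over all $k$ and all $k$-templates.

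For fixed $k$ and a bounded range of times, minimizing $\operatorname{val}$ is a linear program. If values did not depend on the order of the letters, the infimum would be $1-1/e$. Dependence on the order lowers it.

**Lemma 1.** $\rho^*<0.6274$.

*Proof.* See Appendix A.1. □

**Theorem 1.** *For every $\rho>\rho^*$ and every $a>0$, there are $d$ and $r$ for which no randomized algorithm with $O(n^a)$ value queries finds a $\rho$-good set with probability at least $1/2$ on all instances. This holds for partition matroids of rank $r$ and for the constraint $|S|\le r$.*

*Proof.* See Appendix A.2. □

The hard instances have a $(1,1)$-approximate solution, so the obstacle remains even when the objectives do not conflict. The construction places copies of one template on many overlapping clusters of parts. There is an objective for every way of ordering the clusters. Any solution that the algorithm can find spells the bad word in all clusters for one of these objectives.

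## 4 The Array Framework

### 4.1 Beating 1/2 in Fixed-Parameter Time

Suppose first that $O=\{o_1,\dots,o_k\}$ is small. By guessing rounded marginal values, we can find an item that is as good as $o_u$ on every subset of the items found so far, for all objectives. We repeat this for many rounds and use Ramsey's theorem to extract rounds that look alike.

**Definition 2.** An *$\eta$-array* is a monotone submodular function $G$, with values in $[0,1]$, on symbols $o_1,\dots,o_k$ and $e_{u,t}$ ($u\in[k]$, $t\in[3k]$), with the following properties.

- **(A1)** $G(o_u\mid A)\le G(e_{u,t}\mid A)+\eta$ for every set $A$ of $e$-symbols with times less than $t$.
- **(A2)** $|G(A\cup B)-G(A'\cup B)|\le\eta$ whenever $B$ is a set of $o$-symbols, $A$ is a set of $e$-symbols, and $A'$ arises from $A$ by a strictly increasing change of times.

For a sequence $\pi=(\pi_1,\dots,\pi_j)$ of distinct parts, let $X(\pi)=\{e_{\pi_1,1},\dots,e_{\pi_j,j}\}$.

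**Lemma 2.** *Let $G$ be an $\eta$-array, and let $v=G(\{o_1,\dots,o_k\})$.*

1. *Every permutation $\pi$ of $[k]$ satisfies $G(X(\pi))\ge(6v-1-10k\eta)/9$.*
2. *A uniformly random permutation satisfies $\mathbb E\,G(X(\pi))\ge(1-1/e)(v-3k\eta)$.*

*Proof.* See Appendix A.3. □

The first statement holds for every order, so one set works for all objectives at once. Its proof compares $X(\pi)$ with two later copies of each part, arranged in reverse order.

For large solutions, we first isolate boundedly many *heavy* items of $O$ and handle the remaining *light* items fractionally. To *guess* means to branch over a number of options bounded in terms of $d$ and $\varepsilon$.

**Algorithm 1: SMFR-Array**

1. Guess a starting set $W$, a threshold for light items, and the number of heavy items.
2. Create one part per heavy item and $\lceil1/\varepsilon\rceil$ parts for the light items.
3. For a Ramsey number of rounds, add to each part a symbol satisfying (A1) for all objectives. Heavy symbols are items, and light symbols are random sets.
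4. Round every choice of one symbol per part to a feasible set containing $W$.
5. Over all branches, keep the $(5/9-\varepsilon)$-good sets. Compute a distribution on them that maximizes the smallest expected objective value.

**Theorem 2.** *Consider the target form under a matroid or knapsack constraint. For a computable function $h$, SMFR-Array runs in time $h(d,\varepsilon)$ times a fixed polynomial in the input size. With probability at least $2/3$, it returns a distribution on feasible sets such that:*

1. *every set in its support is $(5/9-\varepsilon)$-good;*
2. *every objective has expected value at least $1-1/e-\varepsilon$.*

*Proof.* See Appendix A.4. □

**Corollary 1.** *Within a time bound of the same form, one can compute with high probability a family of $O(1/\varepsilon)^{d+1}$ feasible sets with the following property. Whenever an $(\alpha,\beta)$-approximate solution exists, the family contains a $\big((1-1/e)\alpha-\varepsilon,\ \tfrac59\beta-\varepsilon\big)$-approximate solution.*

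*Proof.* Compute $u_i\in[\mathtt{OPT}_{g_i}/2,\mathtt{OPT}_{g_i}]$ for each $i$ (Fisher et al., 1978; Yaroslavtsev et al., 2020). Run Theorem 2 on all target vectors with $\tau_i\in\{0,\varepsilon u_i,2\varepsilon u_i,\dots\}\cap[0,2u_i]$, omitting objectives with target zero and repeating to reduce the error probability. From each distribution keep the set of largest utility. Rounding the values of any feasible set down to this grid loses at most $\varepsilon\,\mathtt{OPT}_{g_i}$ in coordinate $i$. Rescaling $\varepsilon$ gives the claim. □

**Corollary 2.** $5/9\le\rho^*<0.6274$.

*Proof.* If $\rho^*<5/9$, Theorem 2 would contradict Theorem 1. The upper bound is Lemma 1. □

### 4.2 Reaching the Threshold with Few Queries

In an array, the optimal symbols come after all the others. In a template, they lie in the middle. With unrestricted computation, sampling produces this stronger structure.

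A *candidate* is an ordered tuple of distinct items that form a feasible set. Say that $Q\subseteq V$ *refutes* a candidate $o$ if, for some $i$, no normalized monotone submodular function $2^{Q\cup o}\to[0,1]$ has both of the following properties:

- it agrees with $g_i$ on all sets with at most one item outside $Q$;
- it has value $1$ on $o$.

A total of $(d+1)(n+1)2^{|Q|}$ queries determines which candidates $Q$ refutes. The promised solution is never refuted.

**Algorithm 2: SMFR-Eliminate.** For each $k\le r$, start with all candidates of length $k$ and repeat the following steps. Sample $R-1$ surviving candidates independently and uniformly, and let $Q$ be their union. If $Q$ contains a $\rho$-good set, return it. Otherwise delete all candidates that $Q$ refutes.

**Theorem 3.** *Fix $\rho<\rho^*$. For a suitable $R=R(d,r,\rho)$, SMFR-Eliminate finds a $\rho$-good set with probability at least $1-1/n$ using $h(d,r)\,n\log n$ value queries. This holds under a matroid or knapsack constraint. Computation and feasibility tests are not counted.*

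*Proof.* See Appendix A.5. □

## 5 Conclusion and Future Work

Feasible solutions to SMFR can keep the optimal utility ratio and give every group more than half of its target, without an exponent that grows with $d$. The best common ratio in the parameterized value-oracle model is exactly $\rho^*$, which lies strictly between the two classical constants.

Three questions remain. Is $\rho^*=5/9$? If so, Theorem 2 is optimal in both of its ratios. If not, can $\rho^*$ be approached in fixed-parameter time and for unbounded rank? Finally, how far can the dependence on $d$ be reduced?

## References

Anari, Haghtalab, Naor, Pokutta, Singh, and Torrico. Structured robust submodular maximization: Offline and online algorithms. *AISTATS*, 2019.

Anonymous. Fair representation in submodular subset selection: A Pareto optimization approach. Manuscript.

Buchbinder, Feldman, Filmus, and Garg. Online submodular maximization: Beating 1/2 made simple. *IPCO*, 2019.

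Călinescu, Chekuri, Pál, and Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Chekuri, Vondrák, and Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348; conference version in *FOCS*, 2010.

Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

Feldman, Norouzi-Fard, Svensson, and Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *STOC*, 2020.

Fisher, Nemhauser, and Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Program. Study*, 1978.

Inamdar. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921, 2026.

Krause, McMahan, Guestrin, and Gupta. Robust submodular observation selection. *JMLR*, 2008.

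Nematollahi, Vladu, and Zhao. Fixed-parameter tractable submodular maximization over a matroid. arXiv:2509.01591, 2025.

Nemhauser and Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

Spaeh and Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*, 2018.

Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

Yao. Should tables be sorted? *J. ACM*, 1981.

Yaroslavtsev, Zhou, and Avdiukhin. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. *AISTATS*, 2020.

## A Proofs of Lemmas and Theorems

We use three standard facts.

**Ramsey's theorem.** For all $T$ and $q$ there is a computable $R$ with the following property. If the subsets of $[R]$ of size at most $T$ are colored with $q$ colors, then there are $T$ indices among which the color of a subset depends only on its size.

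**Rado's theorem.** Sets $B_1,\dots,B_k$ in a matroid have an independent transversal if, for every $j$, the union of any $j$ of them has rank at least $j$.

**Truncation.** Let $H$ be monotone and submodular on a down-closed family $\mathcal D$. Suppose that $S+e+e'\in\mathcal D$ whenever $S\in\mathcal D$ and $H(S)<1$. Then $\min\{1,H\}$, extended by $1$ outside $\mathcal D$, is monotone and submodular. Indeed, on any four sets $S,\ S+e,\ S+e',\ S+e+e'$, it is either constantly $1$ or an ordinary truncation of $H$.

### A.1 Proof of Lemma 1

Let $k=2j+1$ be large, and let $\lambda=0.06$. Put $b(u,v)=1$ if $(v-u)\bmod k\in\{1,\dots,j\}$, put $b(u,u)=0$, and put $b(u,v)=-1$ otherwise. The matrix $b$ is antisymmetric and has zero row sums.

For $e=(u,t)$ and $e'=(v,t')$, let $B_{ee'}=b(u,v)\operatorname{sgn}(t'-t)$, which is symmetric in $e$ and $e'$. Define
$$F(S)=\exp\Big(-\frac{|S|}{k}+\frac{\lambda}{k^2}\sum_{\{e,e'\}\subseteq S}B_{ee'}\Big).$$

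Adding $e$ to $S$ multiplies $F$ by $\exp(-v_e/k)$, where $v_e=1-\frac\lambda k\sum_{e'\in S}B_{ee'}$. For $|S|\le9.55k$ we have $v_e\ge0.427$, and $0.427^2>3\lambda$. In this range, the first three discrete derivatives of $F$ are
$$-\frac Fk\big(v_e+O(\tfrac1k)\big),\qquad \frac F{k^2}\big(v_ev_{e'}+\lambda B_{ee'}+O(\tfrac1k)\big),$$
$$-\frac F{k^3}\Big(v_ev_{e'}v_{e''}+\lambda(B_{ee'}v_{e''}+B_{ee''}v_{e'}+B_{e'e''}v_e)+O(\tfrac1k)\Big).$$
For large $k$, their signs are negative, positive and negative.

Now let $S$ have only nonzero times, with $|S|\le9.5k+2$. By these signs, each function $m_u(S)=F(S)-F(S+(u,0))$ is nonnegative, decreasing and supermodular. For $U\subseteq[k]$, put
$$\widetilde F(S,U)=F(S)-\sum_{u\in U}m_u(S)=\sum_{u\notin U}m_u(S)+E(S).$$
Since $\sum_uv_{(u,0)}=k$, the remainder is
$$E(S)=F(S)\sum_u\big(e^{-v_{(u,0)}/k}-1+v_{(u,0)}/k\big).$$
Its first differences are $O(k^{-2})$ and its second differences are $O(k^{-3})$. Hence, for large $k$, the function
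$$H\big(S\cup(U\times\{0\})\big)=\frac{1-\widetilde F(S,U)+10^{-5}\big(1-e^{-(|S|+|U|)/k}\big)}{0.9988}$$
is normalized, monotone and submodular in this range.

If $|S|\ge9.5k$ in this range, then $\widetilde F\le F\le\exp(-9.5+\lambda\cdot9.5^2/2)<0.0012$, so $H\ge1$. Also $\widetilde F(\emptyset,[k])=O(1/k)$. Truncation therefore gives a monotone submodular $\varphi$ with $\varphi([k]\times\{0\})=1$.

When $|U|\le1$, we have $\widetilde F(S,U)=F(S\cup(U\times\{0\}))$. Thus tie-free values depend only on words, and $\varphi$ is a template. Finally, $\sum_{u<v}b(u,v)=j^2$, so
$$\limsup_{k\to\infty}\operatorname{val}(\varphi)\le\frac{1-e^{-0.985}+10^{-5}}{0.9988}<0.6274.\qquad\square$$

### A.2 Proof of Theorem 1

Choose a $k$-template $\varphi$ and $\varepsilon\in(0,1)$ with $\operatorname{val}(\varphi)+2\varepsilon<\rho$. In Steps 1–4, constants in $O(\cdot)$ depend only on $k$ and $\varepsilon$. We will choose a small $\gamma>0$ and then a large integer $p$. Put $\delta=e^{-1/\gamma}$, and require $p\ge\max\{k,2/\delta\}$.

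**Step 1: The public functions.** A *cluster* is a $k$-subset of $[p]$. Each $u\in[p]$ lies in $D=\binom{p-1}{k-1}$ clusters. Part $V_u$ has one item $e$ for each vector $(t_C(e))_{C\ni u}\in[M]^D$, so $n=pM^D$. A set is feasible if it has at most one item from each part.

There is one objective for each family $\sigma$ of bijections $\sigma_C:C\to[k]$. Their number does not depend on $M$. Fix $\sigma$.

In cluster $C$, sort the items of $\bigcup_{u\in C}V_u$ by $t_C$, then by part, and then arbitrarily. Give the items of $V_u$ the letter $\sigma_C(u)$. Every $S\subseteq V$ now has a word in $C$. Let $H_0(S)$ be the average, over all clusters, of the $\varphi$-values of these words.

**Step 2: Planting a solution.** Choose independent uniform secrets $s_C\in[M]$. Let $o_u\in V_u$ have coordinates $(s_C)_{C\ni u}$, and let $O=\{o_1,\dots,o_p\}$. An item $e\in V_u$ is *matched* at $C\ni u$ if $t_C(e)=s_C$. It is *close* if it is matched at more than $\delta^3D$ clusters, and *far* otherwise. Let $\nu(S)$ be the fraction of parts in which $S$ has a close item.

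Introduce auxiliary symbols $o_1^*,\dots,o_p^*$. In each cluster $C$, realize the order of Step 1 by distinct nonzero times, negative exactly for the items with $t_C(e)<s_C$. Map $o_u^*$ to $(\sigma_C(u),0)$ for $u\in C$.

Averaging $\varphi$ over clusters gives a monotone submodular function $G$ that extends $H_0$. It satisfies $G(\{o_1^*,\dots,o_p^*\})=1$, and all its marginals are at most $k/p$. We will use the following observation.

> $(*)$ Suppose that, within cluster $C$, a set contains $o_u^*$, no other starred symbol, and not $o_u$. If none of its items outside $V_u$ is matched at $C$, then replacing $o_u^*$ by $o_u$ preserves its value in $C$.

Indeed, all items of the set that lie between these two positions belong to $V_u$, so the word is unchanged.

For a far item $e\notin V_u$, let $a_u(e)$ be the fraction of clusters containing $u$ at which $e$ is matched. In all other cases let $a_u(e)=0$. Then $\sum_ua_u(e)\le k\delta^3$. Write $a_u(S)=\sum_{e\in S}a_u(e)$.

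Put $e^*=o_u^*$ if $e=o_u$, and $e^*=e$ for $e\notin O$. Let $S^*=\{e^*:e\in S\}$. Define independent random sets $Y_e$ as follows. The set $Y_e$ contains $e^*$. For each $u$, it also contains the pair $\{o_u,o_u^*\}$ with probability $1-e^{-a_u(e)/\delta}$. In expectation it contains at most $k\delta^2$ such pairs. The function
$$H_1(S)=\mathbb E\,G\Big(\bigcup_{e\in S}Y_e\Big)$$
is normalized, monotone and submodular, and $H_1(O)=1$.

**Step 3: Comparing the functions.** Let $\Delta=H_1-H_0$. We claim that for $|S|\le2p/\varepsilon$, $\nu=\nu(S)$ and $e\notin S$,
$$|\Delta(S)|=O(\nu^2+\delta^2),\qquad \Delta(S+e)-\Delta(S)\le O\big((\nu+\delta)/p\big).\tag{1}$$

For the first bound, the random pairs give $|H_1(S)-G(S^*)|\le2k^2\delta^2|S|/p$. By $(*)$, the values of $S^*$ and $S$ can differ in a cluster only in two cases: two of its parts contain close items of $S$, or a far item of $S$ is matched there. These clusters form a fraction at most $k^2\nu^2+|S|\delta^3k/p$.

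For the second bound, let $e\in V_u$. The pairs in $Y_e$ contribute $O(\delta^2/p)$. It remains to bound the marginal of $e^*$ over $Y=\bigcup_{e'\in S}Y_{e'}$.

Call $C\ni u$ *clean* if none of its other parts contains a close item of $S$. The clusters containing $u$ that are not clean contribute at most $k^2\nu/p$. For clean clusters there are two cases.

- *Some item of $S$ contributes the pair $\{o_u,o_u^*\}$.* If $e=o_u$, the marginal is zero. Otherwise, $Y$ contains all items of $S$ in the cluster, so the marginal is at most the one in $H_0$.
- *No item of $S$ contributes this pair.* This has probability $e^{-a_u(S)/\delta}$. We use $Y\supseteq S^*$ and $(*)$. The marginal is at most the one in $H_0$, except in clusters where a far item of $S\setminus V_u$ is matched. These form a fraction at most $(k/p)a_u(S)$ of all clusters.

The expected excess in the second case is at most $(k/p)a_u(S)e^{-a_u(S)/\delta}\le k\delta/p$. This proves (1).

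**Step 4: Hiding the solution.** Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\psi(z)=\chi(1+\gamma\ln z)$ and $\psi(0)=0$. Then $\psi=0$ on $[0,\delta]$ and $\psi(1)=1$. Moreover, $0\le\psi'(z)\le O(\gamma/z)$ and $|\psi''(z)|=O(\gamma/z^2)$. Define
$$\Gamma(z,S)=H_0(S)+\psi(z)\Delta(S)+K\int_0^zy^2\psi'(y)\,dy,\qquad H(S)=\Gamma(\nu(S),S).$$
For fixed $z$, the function $\Gamma(z,\cdot)$ is nonnegative, monotone and submodular. Also,
$$\partial_z\Gamma(z,S)=\psi'(z)\big(\Delta(S)+Kz^2\big).$$

Suppose that $|S|\le2p/\varepsilon$ and $|z-\nu(S)|\le2/p$. If $z\ge\delta$, then $\nu(S)\le2z$. If $z<\delta$, all derivatives in $z$ vanish. So for a large enough $K=K(k,\varepsilon)$, the bounds (1) give
$$\partial_z\Gamma\ge0,\qquad|\partial_z^2\Gamma|=O(\gamma),\qquad\partial_z\Gamma(z,S+e)-\partial_z\Gamma(z,S)\le O(\gamma/p).\tag{2}$$
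In particular, $H$ is monotone on sets of size at most $2p/\varepsilon$.

Let $\nu=\nu(S)$. Let $x,x'\in\{0,1/p\}$ be the increases in $\nu$ caused by $e$ and by $e'$, and put $z=\nu+x+x'$. Since $\nu(S+e+e')\le z$,
$$H(S+e+e')\le\Gamma(z,S+e+e')\le\Gamma(z,S+e)+\Gamma(z,S+e')-\Gamma(z,S).$$
The last bound in (2) gives
$$\Gamma(z,S+e)-H(S+e)\le\Gamma(z,S)-\Gamma(\nu+x,S)+O(\gamma/p^2),$$
and likewise for $e'$. Therefore the second difference of $H$ is at most
$$\Gamma(z,S)-\Gamma(\nu+x,S)-\Gamma(\nu+x',S)+\Gamma(\nu,S)+O(\gamma/p^2)\le O(\gamma/p^2).$$

Choose $\gamma$ so that this is at most $\varepsilon^2/p^2$. With $w=\varepsilon|S|/p$, define
$$g_\sigma(S)=\min\{1,\ H(S)+2w-w^2/2\}\quad\text{if }w\le2,$$
and $g_\sigma(S)=1$ otherwise. The added term is increasing, has second difference $-\varepsilon^2/p^2$, and exceeds $1$ for $1\le w\le2$. By truncation, $g_\sigma$ is normalized, monotone and submodular. Since $\nu(O)=1$, we have $g_\sigma(O)=1$.

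**Step 5: Counting queries.** If $|S|>2p/\varepsilon$ or $\nu(S)\le\delta$, then $g_\sigma(S)$ equals the public value obtained by using $H_0$ in place of $H$. This value does not depend on the secrets.

Fix $S$ with $|S|\le2p/\varepsilon$. If $\nu(S)>\delta$, then items of $S$ are matched at no fewer than $\delta^4pD/k$ distinct clusters. Each cluster is matched independently, with probability at most $|S|/M$. As $M\to\infty$, this event has probability
$$O_p\big(M^{-\delta^4pD/k}\big)=O_p\big(n^{-\delta^4p/k}\big).$$

Take $p$ with $\delta^4p/k>a$. Fix the algorithm's random bits and run it on the public values. By a union bound, with probability $1-o(1)$ the true and public values agree on all its queries and on its output.

Extend the output to a set with one item per part. For some $\sigma$, this set spells $12\cdots k$ in every cluster. The output therefore has $g_\sigma\le\operatorname{val}(\varphi)+2\varepsilon<\rho$. Averaging over the random bits proves the matroid case, with $r=p$.

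For the constraint $|S|\le p$, add the objectives $\min\{1,|S\cap V_u|\}$ for $u\in[p]$. Every $\rho$-good set then has one item per part, and the same argument applies. □

### A.3 Proof of Lemma 2

**Every order.** Relabel the parts so that $\pi$ is the identity. Let $x_u=e_{u,u}$, $X=\{x_1,\dots,x_k\}$, $O=\{o_1,\dots,o_k\}$ and $y=G(X)$. Subscripts such as $<u$ restrict a set to the indicated parts. Put
$$\zeta_u=G(x_u\mid X_{<u}\cup O_{>u}).$$

Replacing $o_1,\dots,o_k$ by $x_1,\dots,x_k$, one at a time, gives
$$y-v=\sum_u\big(\zeta_u-G(o_u\mid X_{<u}\cup O_{>u})\big).$$
By submodularity and (A1), the subtracted term is at most $G(x_u\mid X_{<u})+\eta$. Hence
$$\sum_u\zeta_u\le2y-v+k\eta.\tag{3}$$

Let $D_u=\{e_{u,3k-2u+1},\,e_{u,3k-2u+2}\}$ and $D=\bigcup_uD_u$. In order of time, the sets appear as $X,D_k,D_{k-1},\dots,D_1$. For each $e\in D_u$, the set $X_{<u}+e$ is a retiming of $X_{\le u}$. By submodularity and (A2),
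$$G(D_u\mid X\cup D_{>u}\cup O_{>u})\le2\zeta_u+2\eta.\tag{4}$$

Add the two symbols of $D_u$ to $X\cup D_{>u}$ in order of time. By (A1) and submodularity, each gains at least $G(o_u\mid X\cup D_{\ge u})-\eta$. Thus
$$G(o_u\mid X\cup D_{\ge u})\le\tfrac12G(D_u\mid X\cup D_{>u})+\eta.\tag{5}$$

Now add $D_k,o_k,D_{k-1},o_{k-1},\dots,D_1,o_1$ to $X$. Using (4), (5) and then (3),
$$\begin{aligned}
v-y\le G(D\cup O\mid X)&\le2\sum_u\zeta_u+\tfrac12G(D\mid X)+3k\eta\\
&\le4y-2v+\tfrac12(1-y)+5k\eta.
\end{aligned}$$
Rearranging gives $9y\ge6v-1-10k\eta$.

**Random order.** Give the parts independent uniform arrival times in $[0,1]$. Let $\pi_s$ list, in order, the parts that have arrived by time $s$, and let $\pi_s^{-u}$ be this list with $u$ deleted. Put $\Phi(s)=\mathbb E\,G(X(\pi_s))$.

Part $u$ is absent with probability $1-s$, and it then arrives at rate $1/(1-s)$. Conditioned on its absence, $\pi_s$ has the distribution of $\pi_s^{-u}$. By (A1),
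$$\Phi'(s)\ge\sum_u\mathbb E\,G\big(o_u\mid X(\pi_s^{-u})\big)-k\eta.$$
The set $X(\pi_s^{-u})$ is a retiming of a subset of $X(\pi_s)$. By (A2) and submodularity,
$$\Phi'(s)\ge\sum_u\mathbb E\,G\big(o_u\mid X(\pi_s)\big)-3k\eta\ge v-\Phi(s)-3k\eta.$$
Since $\Phi(0)\ge0$, integration proves the claim. □

### A.4 Proof of Theorem 2

Let $m=d+1$ and $\varepsilon<1/10$. We follow one correct branch and obtain error $6\varepsilon$; rescaling $\varepsilon$ then gives the theorem. Other branches stop when a step fails or exceeds the bounds below, and infeasible outputs are discarded. In the matroid case, $\mathcal M/W$ denotes the matroid contracted by $W$.

**Step 1: Separating heavy and light items.** Put
$$J=\Big\lceil\frac m\varepsilon\Big\rceil,\qquad\delta_1=\frac{\varepsilon^2}{8\ln(2m)},\qquad b_j=\Big\lceil\frac{2^jm^2}{\varepsilon\delta_j}\Big\rceil,\qquad\delta_{j+1}=\frac{\varepsilon}{b_j}.$$
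We maintain a known set $W$, initially empty, and an unknown disjoint set $O$, initially the promised solution. Their union stays feasible. An item $e$ is *$j$-large* if $g_i(e\mid W)>\delta_j$ for some $i$.

While $O$ has at least $b_j$ items that are $j$-large for some $j\le J$, guess such a $j$ and proceed as follows. Let
$$O^+=\Big\{o\in O:\ \sum_ig_i\big(o\mid (W\cup O)-o\big)>m/b_j\Big\}.$$
Submodularity gives $|O^+|<b_j$.

- *Matroid.* Greedily find $b_j$ items that are $j$-large and independent in $\mathcal M/W$. Guess one, $e$, that $O^+$ does not span in $\mathcal M/W$. If $O+e$ contains a circuit, it includes an item of $O\setminus O^+$. Delete that item from $O$.
- *Knapsack.* Let $e$ be the cheapest $j$-large item. If $e\notin O$, delete from $O$ a $j$-large item outside $O^+$. It costs at least as much as $e$.

In both cases, add $e$ to $W$ and remove it from $O$ if it is there. Feasibility is preserved, and each $g_i(W\cup O)$ drops by at most $m/b_j$. Each such step raises $\sum_ig_i(W)$ by more than $\delta_j$, so there are at most $m/\delta_j$ steps of level $j$. The total loss is at most $\sum_jm^2/(\delta_jb_j)\le\varepsilon$.

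When the loop ends, consider for each $j\le J$ the items of $O$ that are $(j+1)$-large but not $j$-large. These $J$ sets are disjoint. By submodularity, one of them can be deleted at a loss of at most $m/J\le\varepsilon$ in every objective. Guess its index $j$, delete it, and put $\delta=\delta_{j+1}$.

Let $L$ be the set of items outside $W$ that are not $(j+1)$-large. What remains of $O$ consists of $b<b_j$ heavy items $o_1,\dots,o_b$ and a light set $O_L\subseteq L$. Guess $b$. We have
$$(b+1)\delta\le\varepsilon,\qquad g_i(W\cup\{o_1,\dots,o_b\}\cup O_L)\ge1-2\varepsilon.$$

**Step 2: Symbols.** Let $\ell=\lceil1/\varepsilon\rceil$, $k=b+\ell$, $\eta=\varepsilon/k$ and $\theta=1-e^{-1/\ell}$. Each symbol denotes a possibly random subset of $V$. For a set $A$ of symbols, define
$$G_i(A)=\mathbb E\,g_i\Big(W\cup\bigcup A\Big).$$
This function is monotone and submodular.

For $u\le b$, the symbol $o_u$ is the heavy item itself. For the $\ell$ light parts, take disjoint events of probability $\theta$ each, independent of all other randomness. The symbol $o_u$ equals $O_L$ on its event and is empty otherwise. Since $\ell\theta\ge1-\varepsilon$, we have $G_i(\{o_1,\dots,o_k\})\ge1-3\varepsilon$.

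We construct the symbols $e_{u,t}$ in rounds $t=1,\dots,R$, so that (A1) holds for every $G_i$. The number $R$ is fixed in Step 5 and is bounded in terms of $d$ and $\varepsilon$. Thus each symbol must satisfy only boundedly many inequalities. Marginals involving known symbols can be estimated to within $\eta/3$ by sampling, with high probability.

**Step 3: Heavy symbols.** For each $i$ and each set $A$ of symbols from earlier rounds, guess the estimate of $G_i(o_u\mid A)$, rounded down to a multiple of $\eta/3$. Let $C$ be the set of items outside $W$ whose estimates meet all the guesses. Then $o_u\in C$, and every item of $C$ satisfies (A1).

For a knapsack, choose the cheapest item of $C$. It costs at most $c(o_u)$.

For a matroid, we maintain the following invariant. Choosing one of $o_u,e_{u,1},e_{u,2},\dots$ for each $u\le b$ always gives $b$ distinct items that are independent in $\mathcal M/W$. To preserve it, the new item must avoid $\operatorname{span}(Y)$ for each of the boundedly many choices $Y$ from the other heavy parts. The item $o_u$ avoids all these spans.

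The sets $Y$ may contain unknown items. For each $Y$, we therefore keep a known set $K_Y\subseteq\operatorname{span}(Y)$, initially empty. Pick any $e\in C$ outside all the sets $\operatorname{span}(K_Y)$; the item $o_u$ shows that one exists. Guess either that $e$ is suitable or the index of a choice $Y$ that spans $e$. In the second case, add $e$ to $K_Y$ and repeat. Each repetition raises the rank of some $K_Y$, and that rank is less than $b$. So the search has bounded depth.

**Step 4: Light symbols.** In the matroid case, let $P$ be the matroid polytope of $\mathcal M/W$ restricted to $L$. In the knapsack case, let $P=\{y\in[0,1]^L:c(y)\le c(O_L)\}$. Let $\mathcal R(z)$ contain each item $e$ independently with probability $z_e$.

For each $i$ and each set $A$ of earlier symbols, guess $q_{i,A}$, the value $G_i(O_L\mid A)$ rounded down to a multiple of $\eta/2$. Put $F_{i,A}(z)=G_i(\mathcal R(z)\mid A)$.

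Run the multi-objective continuous greedy procedure of Chekuri et al. (2010, Section 7) from $z=0$ for time $1/\ell$. At each step it solves a linear program to find a direction $y\in P$ with
$$\langle y,\nabla F_{i,A}(z)\rangle\ge q_{i,A}-F_{i,A}(z)\qquad\text{for all }i,A.$$
By submodularity, the indicator vector of $O_L$ satisfies these inequalities. For a knapsack, we take the cheapest solution in $[0,1]^L$. It lies in $P$, so we need not know $c(O_L)$.

Integrating, with the usual polynomial discretization and sampling to additive error $\eta/2$, gives $z_{u,t}\in P/\ell$ such that
$$F_{i,A}(z_{u,t})\ge\theta q_{i,A}-\eta/2\ge G_i(o_u\mid A)-\eta.$$
Let $e_{u,t}$ be an independent copy of $\mathcal R(z_{u,t})$. It satisfies (A1).

**Step 5: Extracting an array.** Color each set of at most $3k$ rounds as follows. Record the values of all $G_i$, rounded down to multiples of $\eta$, on all sets formed from the $o$-symbols and the symbols of those rounds. Index the rounds by their relative order. The number of colors does not depend on $R$.

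For a large enough $R$, Ramsey's theorem gives $3k$ rounds that form an $\eta$-array for every $G_i$. By Lemma 2, for all $i$,
$$G_i(X(\pi))\ge\tfrac59-4\varepsilon\ \text{ for every }\pi,\qquad\mathbb E_\pi G_i(X(\pi))\ge1-\tfrac1e-4\varepsilon.$$
The algorithm tries every choice of one symbol per part, so it need not identify these rounds.

**Step 6: Rounding.** We use Theorem 1.4 of Chekuri et al. (2010). Let $z$ lie in a matroid polytope, let $g$ be monotone submodular with marginals in $[0,1]$, and let $\mu=\mathbb E\,g(\mathcal R(z))$. Swap rounding, which does not depend on $g$, returns an independent set $Z$ with
$$\Pr[g(Z)\le(1-\xi)\mu]\le e^{-\mu\xi^2/8}.$$

For a choice $X$ of symbols, let $X_h$ be its heavy items. Let $z\in P$ be the sum of the vectors of its light symbols. By monotonicity, $\mathbb E\,g_i(W\cup X_h\cup\mathcal R(z))\ge G_i(X)$.

The functions $g_i(\cdot\mid W\cup X_h)$ are at most $1$ and have marginals at most $\delta$ on $L$. So swap rounding loses more than $\varepsilon$ in a given objective with probability at most $e^{-\varepsilon^2/(8\delta)}\le1/(2m)$.

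- *Matroid.* Round $z$ to $Z$. Extend $X_h$ to a maximal subset of $X_h\cup Z$ that is independent in $\mathcal M/W$. This discards at most $b$ items of $Z$ and loses at most $b\delta\le\varepsilon$.
- *Knapsack.* Let $L_j$ be the $j$ most expensive items of $L$. The constraints $|Z\cap L_j|\le\lfloor z(L_j)\rfloor$ define a laminar matroid. By summation by parts, its independent sets cost at most $c(z)\le c(O_L)$. Remove the most expensive unit of mass from $z$, or all of $z$ if its mass is less than one. This loses at most $\delta$ and leaves a point in the polytope of the laminar matroid. Round that point and add $X_h$.

After adding $W$, the result is feasible in both cases. With probability at least $1/2$, it has value at least $G_i(X)-2\varepsilon$ for all $i$. Repetition makes this succeed for every choice $X$ with high probability.

The uniform distribution over the rounded sets $X(\pi)$ has both required properties, with error $6\varepsilon$. The linear program in the last step of the algorithm therefore finds such a distribution. There are boundedly many branches, and each takes a bounded multiple of a fixed polynomial in the input size. □

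### A.5 Proof of Theorem 3

Fix $k\le r$.

**A finite form of $\rho<\rho^*$.** For all sufficiently large $T$, no normalized monotone submodular function on $[k]\times\{-T,\dots,T\}$ with values in $[0,1]$ has all three of the following properties:

1. the set $[k]\times\{0\}$ has value $1$;
2. tie-free sets with the same word differ in value by at most $1/T$;
3. some tie-free set with one element from each part has value less than $\rho$.

Otherwise, take such functions for infinitely many $T$. Pass to a subsequence on which the word in property 3 is fixed and the functions converge pointwise. After relabeling the parts, the limit is a template of value at most $\rho$, a contradiction. Fix such a $T\ge k^2$.

**Claim.** There is an $R$, independent of the instance, such that among any $R$ candidates of length $k$, repetitions allowed, one candidate $o$ has the following property. The union $Q$ of the other $R-1$ candidates contains a $\rho$-good set or refutes $o$.

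*Proof.* Write the candidates as rows. Color each set of at most $2T+1$ rows by the values of all $g_i$ on all subsets of its entries, rounded down to multiples of $1/T$. For a matroid, also record the ranks of these subsets. For a knapsack, also record all comparisons between the costs of entries.

Ramsey's theorem gives rows, which we index by $-T,\dots,T$, on which these data are invariant under increasing changes of the row indices. Let $o$ be row $0$. We first find a feasible set $X$ that takes one entry from each column, from distinct nonzero rows.

- *Knapsack.* Costs are monotone along each column. In column $u$, row $u$ or row $-u$ has an entry of cost at most $c(o_u)$. Choose that entry.
- *Matroid.* In a fixed column, the rank of $j$ entries depends only on $j$. It equals $1$ for $j=1$ and never exceeds $r$, so it is the same for some $j\le r$ and for $j+1$. Hence any $r$ entries span the whole column. Taking $T\ge r^2$ from the start, we can assign disjoint blocks of $r$ nonzero rows to the columns. The block of column $u$ spans $o_u$. Since $o$ is independent, Rado's theorem gives $X$.

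We have $X\subseteq Q$. Suppose that $g_i(X)<\rho$ for some $i$ and that $Q$ does not refute $o$. Then some normalized monotone submodular function $2^{Q\cup o}\to[0,1]$ has value $1$ on $o$ and agrees with $g_i$ on all sets with at most one item outside $Q$.

Pull this function back to the positions $[k]\times\{-T,\dots,T\}$. A tie-free set uses at most one entry of row $0$, so its value is its true $g_i$-value. The resulting function has properties 1–3, which is impossible. This proves the claim.

**Progress.** Consider one iteration, together with an additional uniform sample $o$ from the surviving candidates. The $R$ samples are exchangeable. By the claim, with probability at least $1/R$ the iteration returns a $\rho$-good set or refutes $o$.

Count the number of survivors as zero once the algorithm has succeeded. Its expectation then shrinks by a factor of $1-1/R$ or better in every iteration. It starts at no more than $n^k$, so after $\lceil R(k+1)\ln n\rceil$ iterations it is at most $1/n$.

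We run this many iterations for each $k$, stopping early if no candidate remains. For $k=|O|$, the promised solution always survives, so the algorithm fails with probability at most $1/n$. Each iteration uses at most $(d+1)(n+1)2^{rR}$ value queries. □
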